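# Sampled neural networks learn features at depth log log d

Claude

*Autonomous unpublished manuscript*

## Abstract

The SWIM algorithm of Bolager et al. builds every hidden neuron of a deep network from one pair of training points. The labels enter the hidden layers only through the choice of pairs. We prove that this suffices for feature learning in high dimension, and we determine how many layers it takes. For Gaussian inputs in $\mathbb R^d$ and tanh activation, the first $l$ layers compute the power $2^l-1$ of a label-weighted covariance matrix. If this matrix has an isolated largest eigenvalue $\kappa>1$, a sharp transition occurs at depth $1+\log_2\log_\kappa d$. Below that depth, networks of polynomial width are no better than polynomials of bounded degree, whatever their output weights. At that depth, width $d^{1+o(1)}$ suffices to learn any fixed target that depends only on the leading eigenspace. The number of samples is $d^{1+o(1)}$ if each layer has its own batch, and $d^{3+o(1)}$ if all layers share one training set. For single-index models we obtain an exact criterion for success.

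## 1 Introduction

Random feature models draw their hidden weights from a fixed distribution and fit only the last layer. They are fast, but they cannot adapt to the directions on which the target depends. In high dimension, polynomially many such features do no better than polynomials of bounded degree [7].

Bolager, Burak, Datar, Sun and Dietrich [1] proposed Sampling Where It Matters (SWIM) to gain adaptivity without gradient descent. Each neuron separates two training points, and pairs with a large difference quotient are preferred. Their approximation theorems show that accurate sampled networks exist. They leave open whether the algorithm finds them, and whether additional layers help.

We answer both questions for Gaussian inputs. The labels have little effect on a single layer. They multiply the variance of the weights along a relevant direction by a constant $\kappa$, while about $d$ irrelevant directions remain. However, the weights of the next layer are differences of the current features, so the current gain enters that layer twice. The gains are therefore $\kappa,\kappa^3,\kappa^7,\dots$, and they reach $d$ after about $\log_2\log d$ layers. This has three consequences.

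**Feature learning.** At the critical depth, SWIM isolates the relevant directions and fits a nonlinear function of them. With separate batches, the sample size is optimal up to a factor $d^{o(1)}$, since even noisy linear regression needs order $d$ samples.

**Depth.** Polynomial width cannot replace the missing layers. Our lower bound holds for the entire linear span of the last hidden layer, and it matches the upper bound to within one layer.

**Limits of the sampling distribution.** For single-index models, one explicit number decides whether the mechanism works. It works for every monotone link, and it fails for some simple classification problems.

## 2 Related work

**Regarding sampled networks,** constructing weights from data pairs goes back to Galaris et al. [2]. The label-dependent distribution and the deep construction are from [1]. The method has since been applied to differential equations, recurrent networks and Hamiltonian systems [3, 4, 5]. Pieper et al. [6] adapt shallow random features to relevant directions by using derivative data. We know of no earlier high-dimensional learning guarantee for SWIM, or proof that it benefits from depth.

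**Regarding fixed features,** lower bounds appear in [7, 8]. They do not apply directly here, because our features depend on the labels. The approximate linearity of high-dimensional kernels is well known [9].

**Regarding index models,** the sample size needed by online gradient descent grows with the lowest Hermite degree of the link [10]. Near-linear sample sizes are attained by spectral methods with transformed labels [11] and by gradient descent with reused batches [12]. Thus our sample exponent is known for other algorithms. Second moments of input differences, weighted by label differences, underlie contour regression [13], and our contrast matrix is of this type. What is new is that a sampled network raises this matrix to a high power by repeated squaring.

**Regarding depth,** Dandi et al. [14] study a layerwise method that explicitly diagonalizes a label-weighted moment matrix. SWIM computes no eigenvectors. Ren et al. [15] separate constant from logarithmic depth on hierarchical Boolean targets, using polynomial approximation of networks with bounded weights. Our lower bound also uses polynomial approximation. It concerns one algorithm, but it locates the critical depth and needs no bound on the output weights.

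## 3 Mathematical framework

For each dimension $d$, let $\mu$ be a distribution of $(x,y)\in\mathbb R^d\times\mathbb R$, and let $(x',y')$ denote an independent copy. We assume throughout that, for a constant $c_0>0$,
$$x\sim N(0,I_d),\qquad \mathbb E\exp(|y|^{c_0})\le 1/c_0,\qquad \mathbb E|y-y'|\ge c_0 .$$
The labels may be noisy. All limits are taken as $d\to\infty$. The risk of a function $F$ is $\mathcal R(F)=\mathbb E(y-F(x))^2$, and $L^2$ norms refer to the Gaussian measure.

We use the tanh networks of [1], with their constant $s=\ln3$ and a fixed cut-off $\epsilon>0$.

**Definition 1.** Set $\Phi^{(0)}(x)=x$. For $l=1,\dots,L$, layer $l$ receives a list of $K$ candidate pairs $(a,y_a),(b,y_b)$. Writing $\phi=\Phi^{(l-1)}$, it gives each pair the score
$$q_l=\frac{|y_b-y_a|}{\max\{\|\phi(b)-\phi(a)\|,\epsilon\}},\tag{1}$$
or zero if $\phi(a)=\phi(b)$. It draws $N$ pairs with replacement, with probabilities proportional to the scores. Each drawn pair defines a coordinate $\tanh t(x)$ of $\Phi^{(l)}(x)$, where
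$$t(x)=s\,\frac{\big\langle\phi(b)-\phi(a),\ \phi(x)-\tfrac12(\phi(a)+\phi(b))\big\rangle}{\|\phi(b)-\phi(a)\|^2}.\tag{2}$$
The output is $\Phi(x)=\langle\hat w,(1,\Phi^{(L)}(x))\rangle$. The vector $\hat w$ minimizes the mean squared error on $K$ training points plus $\alpha\|w\|^2$, with $\alpha=\sqrt{N/K}$.

A run in which all scores of a layer vanish counts as a failure. The training points are independent samples from $\mu$, and we consider two ways of using them.

- In the *shared design* there are $K$ points. Every candidate is a uniformly random pair of them, and the output layer uses all of them. This is Algorithm 1 of [1] with regularized least squares, except that a pair with equal features gets score zero instead of being redrawn.
- In the *split design* there are $(2L+1)K$ points. Every hidden layer has its own $K$ disjoint pairs, and the output layer uses the remaining points.

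Let $\Lambda=\exp((\log d)^{1/2})$ and $\Gamma=\exp((\log d)^{2/3})$. Both are $d^{o(1)}$. All results hold for both designs, under the conditions
$$L\le(\log d)^{1/3},\qquad N\ge d\,\Gamma,\qquad d^{C_0}\ge K\ge\begin{cases}N\Gamma&\text{(split)},\\ N^3\Gamma&\text{(shared)},\end{cases}\tag{3}$$
where $C_0$ is any constant.

**Definition 2.** Put $\rho=|y-y'|/\mathbb E|y-y'|$ and $\delta=(x'-x)/\sqrt2$. The *contrast matrix* is
$$S=\mathbb E[\rho\,\delta\delta^\top].$$
Its eigenvalues are $\kappa_1\ge\dots\ge\kappa_d$. We write $\kappa=\max\{\kappa_1,1\}$ and $\lambda_l=\kappa^{2^l-1}$.

The first theorem describes what the layers compute.

**Theorem 1.** *Let $1\le l\le L$ and $\lambda_{l-1}\le d/\Lambda$. With probability $1-o(1)$, the map $\Phi^{(l)}$ equals $x\mapsto Bx+e(x)$ up to a scalar factor and a translation, where*
$$\|B^\top B-S^{2^l-1}\|=o(\lambda_l),$$
*and $\|e(x)\|=o(\sqrt{\lambda_l})$ outside a set of Gaussian measure $o(1)$.*

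*Sketch of proof:* While the gain is much smaller than $d$, all candidate pairs are almost equally far apart and the arguments of tanh are small. A layer then maps $A=B^\top B$ to $A\hat SA$, where $\hat S$ is close to $S$. The nonlinear error grows at essentially the same speed as the signal. See Appendix A.3.

For the learning guarantee, we say that $S$ has a *gap* if, for a fixed $r$,
$$\kappa_1=\dots=\kappa_r\ge\max\{\kappa_{r+1},1\}+c_0 .$$
Let the columns of $U\in\mathbb R^{d\times r}$ be an orthonormal basis of the leading eigenspace. Define
$$\ell=1+\log_2\log_\kappa d,\qquad L_*=1+\min\{l:\lambda_l>d/\Lambda\}.$$
For large $d$ we have $\ell-o(1)\le L_*\le\lceil\ell\rceil$.

**Theorem 2.** *Suppose that $S$ has a gap and $L=L_*$. For every fixed $k$ and $\xi>0$, with probability $1-o(1)$,*
$$\mathcal R(\Phi)\le\min_{\deg P\le k}\mathbb E\big(y-P(U^\top x)\big)^2+\xi ,$$
*where $P$ ranges over polynomials on $\mathbb R^r$. In particular, if $\mathbb E[y\mid x]=g(U^\top x)$ for a function $g$ that does not depend on $d$, then $\|\Phi-g(U^\top\cdot)\|_{L^2}\to0$ in probability.*

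*Sketch of proof:* After $L_*-1$ layers, the irrelevant directions add almost the same constant to all squared distances. The neurons of the next layer are therefore close to ridge functions of $r$ variables. Their span approximates every polynomial, with coefficients of size $d^{o(1)}$. See Appendices A.4 and A.6.

The sizes in (3) do not depend on $k$, and the first assertion assumes no index structure. With fewer layers, the attainable degree is bounded.

**Theorem 3.** *Fix $\beta\in(0,1)$ and suppose that $\kappa^{2^{L-1}}\le d^{1-\beta}$. There is an integer $k=k(\beta,C_0)$ such that, with probability $1-o(1)$,*
$$\inf_{w\in\mathbb R^{N+1}}\mathcal R\big(\langle w,(1,\Phi^{(L)})\rangle\big)\ \ge\ \min_{\deg P<k}\mathcal R(P)-o(1),$$
*where $P$ ranges over polynomials on $\mathbb R^d$.*

*Sketch of proof:* The high derivatives of each neuron are small, so it is close to a polynomial. Large output weights could still amplify the remainders. To exclude this, we differentiate many times along the pair that defines one neuron. This suppresses all other neurons and gives a polynomial bound on its output weight. See Appendices A.5 and A.6.

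For $\kappa>1$, the hypothesis reads $L\le\ell+\log_2(1-\beta)$, and $\beta$ can be arbitrarily small.

In a *single-index model*, $y$ depends on $x$ only through one unit-variance projection $z$, and the law of $(z,y)$ is fixed. Then $S$ has the eigenvalue
$$\kappa_*=\frac{\mathbb E\big[|y-y'|\,(z-z')^2\big]}{2\,\mathbb E|y-y'|}$$
in the index direction, and is the identity on the orthogonal complement. Theorems 2 and 3 give the following dichotomy.

**Corollary 1.** *Consider a single-index model whose link $g(z)=\mathbb E[y\mid z]$ is not a polynomial.*

1. *If $\kappa_*>1$, the error $\|\Phi-g(z)\|_{L^2}$ tends to zero in probability at depth $L_*\le\lceil\ell\rceil$. For every fixed $c>0$ and any depth $L\le\ell-c$, it stays bounded away from zero with probability $1-o(1)$.*
2. *If $\kappa_*\le1$, the error stays bounded away from zero with probability $1-o(1)$ at any depth $L\le(\log d)^{1/3}$.*

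## 4 Illustrative examples

For single-index models we use the independent standard Gaussians $W=(z'-z)/\sqrt2$ and $\bar W=(z'+z)/\sqrt2$, so that $\kappa_*=\mathbb E[\rho W^2]$.

### 4.1 Monotone links

Let $y=g(z)+\Xi$, where $g$ is monotone and not constant, and $\Xi$ is independent noise. By the symmetry of $\Xi-\Xi'$,
$$\mathbb E\big[|y-y'|\ \big|\ W\big]=\mathbb E\big[\max\{|g(z)-g(z')|,|\Xi-\Xi'|\}\ \big|\ W\big].$$
This is nondecreasing in $|W|$. It tends to $\mathbb E|\Xi-\Xi'|$ as $W\to0$. It is strictly larger for $W\ne0$, because zero lies in the support of $\Xi-\Xi'$. Hence $\rho$ has positive covariance with $W^2$, and $\kappa_*>1$. This covers ReLU, sigmoids and halfspaces.

### 4.2 Even links

Let $y=|z|^p$ with $p>0$. Then $\rho$ is symmetric in $W,\bar W$ and homogeneous of degree $p$. Polar coordinates give $\kappa_*=1+p/2$, so SWIM learns these phase retrieval targets.

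For $y=\mathbf 1\{|z|\le h\}$, we find
$$\kappa_*=\tfrac12\mathbb E[z^2\mid y=1]+\tfrac12\mathbb E[z^2\mid y=0].$$
This exceeds one exactly when $\mathbb P(y=1)>1/2$. In the range (3), SWIM therefore learns a centered slab if and only if the slab contains more than half of the mass.

### 4.3 Products

Let $y=\prod_{j=1}^r\tanh z_j$, where $z_1,\dots,z_r$ are projections on orthonormal directions and $r\ge2$. Sign changes and permutations show that $S$ equals $\mathbb E[\rho z_1^2]$ times the identity on their span. It is the identity on the complement. The function
$$\mathbb E\big[|y-y'|\ \big|\ |z_1|\big]=\mathbb E\big[\max\{|y|,|y'|\}\ \big|\ |z_1|\big]$$
is strictly increasing, so $S$ has a gap.

The target is orthogonal to all polynomials of degree less than $r$. For $r\ge k(\beta,C_0)$, the networks in Theorem 3 are thus asymptotically no better than the zero function. At depth $L_*$ the risk tends to zero.

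## 5 Broader Impact

This work is theoretical. The slab example shows that a sampled network can fail on a simple classification problem because of the class proportions alone. The contrast matrix can be estimated before training, which may help to detect such cases.

## 6 Conclusion

Deep sampled networks learn features by repeated squaring. For Gaussian inputs, this determines which single-index models they learn in the range (3), and the depth at which they first do so.

Several questions remain open. Our results are asymptotic, give no explicit error rate, and concern tanh activation. We make no claim about depths beyond $L_*$. If the relevant directions have different eigenvalues, Theorem 2 covers only the leading eigenspace. Finally, the cubic sample size in the shared design comes from a coupling argument, and we do not expect it to be optimal.

## References

[1] E. L. Bolager, I. Burak, C. Datar, Q. Sun, F. Dietrich. Sampling weights of deep neural networks. NeurIPS, 2023.

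[2] E. Galaris, G. Fabiani, I. Gallos, I. Kevrekidis, C. Siettos. Numerical bifurcation analysis of PDEs from lattice Boltzmann model simulations: a parsimonious machine learning approach. J. Sci. Comput., 2022.

[3] C. Datar et al. Fast training of accurate physics-informed neural networks without gradient descent. arXiv:2405.20836.

[4] E. L. Bolager et al. Koopman-informed recurrent neural networks. arXiv:2410.23467.

[5] A. Rahma, C. Datar, F. Dietrich. Training Hamiltonian neural networks without backpropagation. arXiv:2411.17511.

[6] K. Pieper, Z. Zhang, G. Zhang. Nonuniform random feature models using derivative information. arXiv:2410.02132.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[8] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

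[9] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.

[10] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[11] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Found. Comput. Math., 2019.

[12] J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.

[13] B. Li, H. Zha, F. Chiaromonte. Contour regression: a general approach to dimension reduction. Ann. Statist., 2005.

[14] Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering. arXiv:2605.13612.

[15] Y. Ren, Z. Wang, J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.

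[16] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[18] R. Bhatia. Matrix Analysis. Springer, 1997.

[19] A. Pinkus. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999.

# Appendix

## A Sampled networks in high dimension

The proofs are organized as follows.

1. We collect standard tools and estimate products of matrices close to $S$ (A.1, A.2).
2. We follow the network while it is almost linear (A.3).
3. We analyze the critical layer (A.4) and prove the lower bound (A.5).
4. We pass to the shared design and treat the output layer (A.6).

Sections A.3 to A.5 use the split design.

### A.1 Conventions and tools

Constants $c,C>0$ may change from line to line and depend on fixed parameters, but never on $d$ or $l$. We take $d$ large. Let $Q$ be a sufficiently large fixed power of $\log d$. By (3),
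$$Q^{CL}=\Lambda^{o(1)},\qquad\Lambda^C=\Gamma^{o(1)}.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c\log^2d)$. Polynomially many such events can be intersected. Suppose an event involving the network and independent test points holds w.o.p. By Markov's inequality, the network is then w.o.p. such that the event holds w.o.p. over the test points.

We use three standard tools. The estimates in the first two fail with probability at most $\exp(-\log^2d)$.

**(T1) Gaussian concentration and Hanson–Wright [16].** For independent standard Gaussian vectors $g,g'$ and a fixed matrix $H$,
$$\|g\|^2\le2d,\qquad\|Hg\|\le Q\|H\|_F,$$
and, if $H$ is square,
$$|g^\top Hg-\operatorname{tr}H|+|g^\top Hg'|\le Q\|H\|_F .$$
Also $|y|\le Q$ and $\rho\le Q$, by our assumption on the labels.

**(T2) Matrix Bernstein [17].** Consider $n\ge b$ i.i.d. positive semidefinite matrices of size at most $d^C$, with norm at most $b$ and mean of norm at most $C$. Their average is within $Q\sqrt{b/n}$ of its mean in operator norm.

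**(T3) Horn's inequality and majorization [18].** The product of the $k$ largest singular values is submultiplicative. If two nonincreasing nonnegative sequences satisfy $\prod_{j\le k}\sigma_j\le\prod_{j\le k}\sigma_j'$ for all $k$, then $\sum_j\sigma_j^p\le\sum_j(\sigma_j')^p$ for all $p>0$.

### A.2 The contrast matrix

**Lemma 1.** *We have $\|S-I\|_F\le C$ and $cI\preceq S\preceq CI$.*

*Proof.* The vector $\delta$ is standard Gaussian, $\mathbb E\rho=1$, and $\mathbb E\rho^2\le C$. For symmetric $H$, Cauchy–Schwarz gives
$$\operatorname{tr}((S-I)H)=\mathbb E[\rho(\delta^\top H\delta-\operatorname{tr}H)]\le C\|H\|_F .$$
This proves both upper bounds. For a unit vector $u$ and $t>0$,
$$u^\top Su\ge t^2\big(1-\mathbb E[\rho\mathbf 1\{|u^\top\delta|<t\}]\big)\ge t^2(1-C\sqrt t).$$
Choose $t$ to be a small constant. ∎

**Lemma 2.** *Let $l\le L$, $n=2^l-1$ and $\lambda=\lambda_l$. Let $A$ be positive semidefinite, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. Suppose $A$ is a product of $n$ symmetric matrices, each within $\Lambda^{-1/4}$ of $S$ in operator norm. Then*
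$$\|A-S^n\|\le\Lambda^{-1/5}\lambda,\qquad d/2\le\operatorname{tr}A\le C(d+n^2\lambda),\qquad\|A\|_F\le C(\sqrt d+n\lambda).$$
*If $S$ has a gap and $\lambda'=\max\{\kappa_{r+1},1\}^n$, then also*
$$\sum_{j>r}\sigma_j^p\le C\big(d+n^2(\lambda')^p\big),\qquad p=1,2.$$

*Proof.* The case $n=0$ is trivial. Since $n=\Lambda^{o(1)}$, expanding the product gives
$$\|A-S^n\|\le(\kappa+\Lambda^{-1/4})^n-\kappa^n\le\Lambda^{-1/5}\lambda .$$
By Lemma 1 and Weyl's inequality, the $j$th singular value of each factor is $\kappa_j(1+O(\Lambda^{-1/4}))$. Hence (T3) gives
$$\prod_{j\le k}\sigma_j\le\prod_{j\le k}2\kappa_j^n\quad\text{for all }k,\tag{4}$$
and so $\sum_j\sigma_j^p\le2^p\sum_j\kappa_j^{np}$. Taylor's formula yields
$$\kappa_j^{np}\le1+np(\kappa_j-1)+(np)^2(\kappa_j-1)^2\max\{\kappa_j,1\}^{np}.\tag{5}$$
We have $\sum_j(\kappa_j-1)^2\le C$ and $\sum_j|\kappa_j-1|\le C\sqrt d$. Summing (5) proves the upper bounds on $\operatorname{tr}A$ and $\|A\|_F$.

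Next, $\log\det S\ge-C\sqrt d$, so
$$\operatorname{tr}A/d\ge(\det A)^{1/d}\ge(1-C\Lambda^{-1/4})^ne^{-Cn/\sqrt d}\ge1/2 .$$

If $S$ has a gap, then $\sigma_j\ge\lambda/2$ for $j\le r$. Dividing (4) by these eigenvalues gives $\prod_{r<j\le k}\sigma_j\le\prod_{r<j\le k}C\kappa_j^n$. Apply (T3) and (5) to the indices $j>r$. ∎

### A.3 Layers below the critical depth

The lower bound needs derivatives as well as values, so we control both at once. Fix an integer $m\ge0$. For a smooth map $F$ on $\mathbb R^d$, set
$$[F]_{x,u}=\sum_{j=0}^m\frac{\|\partial_u^jF(x)\|}{j!},$$
where $\partial_u$ is the derivative along the vector $u$, which is not normalized. If $F$ has $N$ coordinates, then $[F]\le(m+1)\sqrt N\max_i[F_i]$. On scalar functions the seminorm is submultiplicative, by the Leibniz rule. The Taylor series of tanh has radius $\pi/2>1$, so
$$[t]\le1\quad\Longrightarrow\quad[\tanh t-t]\le C[t]^3.\tag{6}$$

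**Proposition 1.** *Let $R\ge1$ and $l\le L$. Suppose that $l=0$ or $R^6\lambda_{l-1}\le d/\Lambda$. There are a scalar $\gamma_l>0$, a vector $o_l$ and a matrix $B_l$, determined by the first $l$ layers, such that the decomposition*
$$\Psi_l(x):=\gamma_l\Phi^{(l)}(x)-o_l=B_lx+e_l(x)$$
*has the following properties w.o.p.*

*(a) $A_l=B_l^\top B_l$ is a product of $2^l-1$ symmetric matrices, each within $\Lambda^{-1/4}$ of $S$.*

*(b) For independent standard Gaussians $x,u$, independent of these layers,*
$$[e_l]_{x,u}\le\omega_l,\qquad[e_l]_{x,Ru}\le R^3\omega_l,\qquad\text{where }\ \omega_l=Q^{4l}\sqrt{\lambda_l}\Big(\frac1{\sqrt d}+\frac{\lambda_l}{d^2}\Big).$$

*Proof.* For $l=0$, take $\gamma_0=1$, $o_0=0$ and $B_0=I$. Assume the claim for $l$, and suppose $R^6\lambda_l\le d/\Lambda$. We drop the index $l$ and put
$$T=\operatorname{tr}A,\qquad\theta=Q2^l(\sqrt d+\lambda)/d .$$
The hypothesis and Lemma 2 give
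$$R^3\omega\le1,\qquad R\theta\le\Lambda^{-1/2},\qquad d/2\le T\le Cd,\qquad\|B\|^2\le2\lambda,\qquad Q\|A\|_F\le Cd\theta .$$

*Step 1: one candidate.* Formula (2) is unchanged when the features are rescaled or translated, so we may evaluate it with $\Psi$. For a candidate $(a,b)$ of layer $l+1$, write
$$\delta=\frac{b-a}{\sqrt2},\quad\Delta=e(b)-e(a),\quad D=\|\Psi(b)-\Psi(a)\|^2,\quad\chi=\frac{\|\Psi(a)\|^2-\|\Psi(b)\|^2}2 .$$
Each of $a,b,\delta$ is standard Gaussian and independent of the first $l$ layers. Thus w.o.p. $\|e(a)\|,\|e(b)\|\le\omega\le1$, and $\|Bg\|^2=T+O(d\theta)$ for $g\in\{a,b,\delta\}$. The cross terms between $B$ and $e$ are $O(\sqrt d)$, so
$$D=2T(1+O(\theta)),\qquad|\chi|\le Cd\theta.\tag{7}$$
Expanding (2) gives
$$t(x)=\frac sD\big(\sqrt2\,\delta^\top Ax+\chi+G(x)\big),\qquad G(x)=\langle\Delta,Bx\rangle+\langle\sqrt2B\delta+\Delta,e(x)\rangle.\tag{8}$$

Let $x,u$ be independent of the candidate. We apply (T1) to $\langle\Delta,B\,\cdot\rangle$ using the randomness of $x,u$. We apply it to each derivative of $\langle B\delta,e(\cdot)\rangle$ using the randomness of $\delta$. Together with $[\langle\Delta,e\rangle]\le2[e]$, this gives the first of the bounds
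$$[G]_{x,Ru}\le CQ\sqrt\lambda\,R^3\omega,\qquad[t]_{x,Ru}\le CR\theta=o(1).\tag{9}$$
The second follows from the first, from (7), and from $|\delta^\top Ax|+|\delta^\top Au|\le Cd\theta$. W.o.p., (7) and (9) hold for all $K$ candidates.

*Step 2: the new features.* Index the drawn pairs by $i\le N$ and define
$$\Psi_{l+1,i}=\frac{\sqrt2\,T}{s\sqrt N}\Big(\tanh t_i-\frac{s\chi_i}{D_i}\Big).$$
Thus $\gamma_{l+1}=\sqrt2T/(s\sqrt N)$. Let the $i$th row of $B_{l+1}$ be $N^{-1/2}(2T/D_i)\delta_i^\top A$. By (8),
$$\sqrt N\,e_{l+1,i}=\frac{\sqrt2\,T}{D_i}G_i+\frac{\sqrt2\,T}s(\tanh t_i-t_i).$$
Now (6) and (9) yield
$$[e_{l+1}]_{x,Ru}\le CR^3\big(Q\sqrt{\lambda_l}\,\omega_l+d\theta^3\big).$$
Since $\lambda_{l+1}\ge\lambda_l^2\ge1$, we have $Q\sqrt{\lambda_l}\,\omega_l\le\omega_{l+1}/Q^3$ and
$$d\theta^3\le4Q^38^l\big(d^{-1/2}+\lambda_l^3/d^2\big)\le4\omega_{l+1}/Q .$$
This proves the second bound in (b). The same argument with $R$ replaced by one proves the first.

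*Step 3: the new matrix.* We have
$$A_{l+1}=A\hat SA,\qquad\hat S=\frac1N\sum_{i=1}^N\Big(\frac{2T}{D_i}\Big)^2\delta_i\delta_i^\top .$$
By (7), the denominators in (1) agree up to factors $1+O(\theta)$. Candidate $j$ is therefore drawn with probability $(1+O(\theta))\rho_j/\sum_{j'}\rho_{j'}$.

Apply (T2) to the scalars $\rho_j$ and to the matrices $\rho_j\delta_j\delta_j^\top$, truncated to the event $\rho_j\le Q$, $\|\delta_j\|^2\le2d$. W.o.p. no term is changed, and by Cauchy–Schwarz the means change by at most $\exp(-c\log^2d)$. We obtain
$$\Big\|\frac{\sum_j\rho_j\delta_j\delta_j^\top}{\sum_j\rho_j}-S\Big\|\le CQ^2\sqrt{d/K}.$$
Given the candidates, $\hat S$ is an average of $N$ i.i.d. positive semidefinite matrices of norm at most $Cd$. In the semidefinite order, their mean lies between $1-C\theta$ and $1+C\theta$ times the quotient above. Another application of (T2) gives
$$\|\hat S-S\|\le C(\theta+Q^2\Gamma^{-1/2})\le\Lambda^{-1/4}.$$
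This proves (a).

Finally, the failure probabilities satisfy $p_{l+1}\le d^C(p_l+e^{-\log^2d})$. Since $l\le(\log d)^{1/3}$, they all remain below $\exp(-\frac12\log^2d)$. ∎

Take $R=1$ and $m=0$. If $\lambda_{l-1}\le d/\Lambda$, then $\lambda_l\le\kappa d^2/\Lambda^2$ and $\omega_l=o(\sqrt{\lambda_l})$. Together with Lemma 2, this proves Theorem 1 for the split design.

### A.4 The critical layer

The neurons of the critical layer can have slopes of order one, or slopes that tend to zero. The next lemma covers both cases. It adapts the classical Fourier and Taylor arguments for ridge functions [19].

**Lemma 3.** *Let $E\subset\mathbb R^{r+1}$ not be a Lebesgue null set. Let $\zeta_0\in[0,1]$, let $P$ be a polynomial on $\mathbb R^r$, and let $\xi>0$. There are $p_1,\dots,p_J\in E$ and constants $k,C$ with the following property. If $\zeta\in(0,1]$, $p_i'$ and $\Sigma$ are sufficiently close to $\zeta_0$, $p_i$ and $I_r$, then some coefficients $|w_i|\le C\zeta^{-k}$ satisfy*
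$$\mathbb E_{v\sim N(0,\Sigma)}\Big(P(v)-\sum_iw_i\tanh\big(\zeta\langle p_i',(v,1)\rangle\big)\Big)^2\le\xi^2 .$$

*Proof.* First let $\zeta_0>0$. By continuity, it suffices to show that the functions $\tanh(\zeta_0\langle p,(v,1)\rangle)$, $p\in E$, have dense span in $L^2$. Let $f$ be orthogonal to them, and let $\tilde f$ be $f$ times the Gaussian density. The continuous function
$$H(w,b)=\int\tilde f(v)\tanh(\langle w,v\rangle+b)\,dv$$
vanishes on a set of positive measure, and is analytic in $b$. By Fubini's theorem, $H(w,\cdot)\equiv0$ for all $w$ in a set of positive measure.

Differentiate in $b$ and take the Fourier transform in $b$. The Fourier transform of $\tanh'$ has no zeros, so the Fourier transform of $\tilde f$ vanishes at every such $w$. This transform is real analytic, and hence $f=0$.

Now let $\zeta_0=0$, and choose an odd $k\ge\deg P$. Let $\mathcal P$ be the space of polynomials of degree at most $k$ in $p\in\mathbb R^{r+1}$. By the multinomial formula, there is a linear functional on $\mathcal P$ that vanishes in degrees below $k$ and sends $\langle\cdot,(v,1)\rangle^k$ to $P(v)$ for every $v$.

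No nonzero polynomial vanishes on $E$. We can therefore choose $p_i\in E$ whose evaluations form a basis of the dual of $\mathcal P$. For nearby $p_i'$, our functional is a combination of the evaluations at $p_i'$, with bounded coefficients $\tilde w_i$. Since $k$ is odd, $\tanh^{(k)}(0)\ne0$, and we set
$$w_i=\frac{k!\,\tilde w_i}{\zeta^k\tanh^{(k)}(0)} .$$
By Taylor's formula, the error at $v$ is at most $C\zeta(1+\|v\|)^{k+1}$. ∎

**Proposition 2.** *Suppose $S$ has a gap. For every fixed polynomial $P$ on $\mathbb R^r$ and $\xi>0$, with probability $1-o(1)$ there is a vector $w$ such that*
$$\|w\|\le\Gamma^{1/8},\qquad\big\|\langle w,\Phi^{(L_*)}\rangle-P(U^\top\cdot)\big\|_{L^2}\le2\xi .$$

*Proof.* Apply Proposition 1 with $l=L_*-1$, $R=1$ and $m=0$, and drop the index $l$. Then
$$d/\Lambda<\lambda\le\kappa d^2/\Lambda^2 .$$
The number $n=2^l-1$ is of order $\log d$, so the gap gives $\lambda'/\lambda\le d^{-c}$.

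*Step 1: distances.* Write $A=\lambda H+A'$, where $\lambda H$ is the part of the spectral decomposition that belongs to the $r$ largest eigenvalues. Lemma 2 gives
$$\|A'\|_F\le\lambda d^{-c},\qquad\tau:=\frac{\operatorname{tr}A'}\lambda\le\frac{Cd}\lambda+d^{-c}\le C\Lambda,\qquad\|H-UU^\top\|\le2\Lambda^{-1/5}.$$
Put $V=HU(U^\top HU)^{-1/2}$. Since $H$ has rank $r$, we have $VV^\top=H$. Moreover, $\|V-U\|\le C\Lambda^{-1/5}$.

For independent Gaussian inputs $x,x'$, (T1) gives
$$\lambda^{-1}\|B(x-x')\|^2=\|V^\top(x-x')\|^2+2\tau+O(Qd^{-c})\le CQ^2(1+\tau).$$
Adding the errors $e(x)$ and $e(x')$, we obtain w.o.p.
$$\lambda^{-1}\|\Psi(x)-\Psi(x')\|^2=\|V^\top(x-x')\|^2+2\tau+O(\eta),\tag{10}$$
where $\eta=Q^{4l+1}(1+\tau)(d^{-c}+\lambda/d^2)$. We claim that
$$\eta(1+\tau)^k\to0\quad\text{for every fixed }k.\tag{11}$$
If $\lambda\le d^{3/2}$, the last factor of $\eta$ is polynomially small and all other factors are $d^{o(1)}$. Otherwise $\tau\le1$ and $\eta\le\Lambda^{-2+o(1)}$. This proves (11).

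*Step 2: neurons.* Put $\zeta=1/(1+2\tau)$. For distinct $v_1,v_2\in\mathbb R^r$, define
$$p_\zeta(v_1,v_2)=\frac{s\,\big(v_2-v_1,\ \tfrac12(\|v_1\|^2-\|v_2\|^2)\big)}{\zeta\|v_2-v_1\|^2+1-\zeta}\in\mathbb R^{r+1}.$$
Formula (2) can be written as
$$t(x)=\frac s2\,\frac{\|\Psi(x)-\Psi(a)\|^2-\|\Psi(x)-\Psi(b)\|^2}{\|\Psi(a)-\Psi(b)\|^2}.$$
Suppose $(V^\top a,V^\top b)$ lies in a fixed compact set that avoids the diagonal. By (10), the denominator is positive, and
$$t(x)=\zeta\big\langle p_\zeta(V^\top a,V^\top b),(V^\top x,1)\big\rangle+O\big(\eta(1+\|V^\top x\|)\big).$$
Since tanh is bounded and Lipschitz, w.o.p. every such candidate satisfies
$$\big\|\tanh t-\tanh\big(\zeta\langle p_\zeta(V^\top a,V^\top b),(V^\top\cdot,1)\rangle\big)\big\|_{L^2}\le C\eta.\tag{12}$$

*Step 3: useful pairs.* Let $\nu_d$ be the law of $(U^\top x,U^\top x')$ under the probability measure $\rho\,d\mu^{\otimes2}$. Its density with respect to the standard Gaussian on $\mathbb R^{2r}$ is bounded in $L^2$. It suffices to prove the proposition along a further subsequence of any given subsequence of dimensions. We may thus assume that these densities converge weakly in $L^2$. The limit defines an absolutely continuous probability measure $\nu$, and $\nu_d(O)\to\nu(O)$ for every Borel set $O$.

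Fix $\zeta_0\in[0,1]$. In the coordinates $h=v_2-v_1$ and $\bar v=(v_1+v_2)/2$,
$$p_{\zeta_0}=\frac{s\,(h,-\langle h,\bar v\rangle)}{\zeta_0\|h\|^2+1-\zeta_0}.$$
This map is a submersion whenever $h\ne0$ and $\zeta_0\|h\|^2\ne1-\zeta_0$. Preimages of null sets are therefore null. Hence the image $E$ of the off-diagonal part of $\operatorname{supp}\nu$ is not null, and Lemma 3 applies to it.

The map $p_\zeta(v_1,v_2)$ is jointly continuous, and $[0,1]$ is compact. We thus obtain constants $k,C$ and finitely many balls $O_1,\dots,O_J$, all independent of $d$, with the following properties. Each ball has positive $\nu$-measure, and the closed ball of twice the radius avoids the diagonal. For every $\zeta\in(0,1]$ and every choice of points $\pi_i$ in the doubled balls, some combination of the functions
$$\tanh\big(\zeta\langle p_\zeta(\pi_i),(V^\top x,1)\rangle\big)$$
is within $\xi$ of $P(V^\top x)$ in $L^2$, with coefficients at most $C\zeta^{-k}$.

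*Step 4: these pairs are drawn.* By Chebyshev's inequality, with probability $1-o(1)$ the candidates of layer $L_*$ satisfy
$$\sum_j\rho_j\le2K,\qquad\sum_j\rho_j\mathbf 1\{(U^\top a_j,U^\top b_j)\in O_i\}\ge K\nu(O_i)/2\quad\text{for all }i.$$
By (T1), replacing $U$ with $V$ moves each of these points by at most $CQ\Lambda^{-1/5}=o(1)$. A point of $O_i$ therefore stays in the doubled ball, and its two feature vectors are distinct by (10).

The denominators in (1) lie between $\epsilon$ and $2\sqrt N$. Each draw thus hits $O_i$ with probability at least $\epsilon\nu(O_i)/(8\sqrt N)$. With probability $1-o(1)$, the $N$ draws hit all the balls.

Use the combination from Step 3. Its coefficients are at most $C(1+\tau)^k=\Gamma^{o(1)}$. By (11) and (12), replacing its ridge functions with the actual neurons costs $o(1)$. Finally, $\|P(V^\top\cdot)-P(U^\top\cdot)\|_{L^2}\to0$. ∎

### A.5 The lower bound

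We prove Theorem 3 for the split design. Put $R=d^{\beta/8}$. Choose an odd integer $p$ and an integer $k\ge p$, depending only on $\beta$ and $C_0$, such that
$$R^p\ge d^{C_0+1},\qquad R^k\ge d^{C_0+1+p/2}.$$
We have $R^6\lambda_{L-1}\le d^{1-\beta/4}\le d/\Lambda$. The proof of Proposition 1, with $m=k$, therefore applies to all $L$ layers.

Let $h_i=\tanh t_i$, $i\le K$, be the neurons of *all* candidates of layer $L$, and let $\delta_i$ be their scaled input differences. It suffices to treat the span of these functions and the constants.

*Step 1: derivatives at a random point.* By (6) and (9), w.o.p.
$$|\partial_u^jh_i(x)|\le CR^{-j},\qquad j\le k.\tag{13}$$
This also holds with $u=\delta_{i'}$ for $i'\ne i$. Indeed, $\delta_{i'}$ is standard Gaussian and independent of $x$, of candidate $i$, and of the earlier layers.

Now take $u=\delta_i$. This vector is still independent of $x$ and the earlier layers, so Proposition 1(b) gives $[e_{L-1}]_{x,\delta_i}\le1$. W.o.p. $\|Bx\|$ and $\|B\delta_i\|$ are at most $C\sqrt d$. Cauchy–Schwarz in (8) then gives $[G_i]_{x,\delta_i}\le C\sqrt d$. Also,
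$$\delta_i^\top A\delta_i=T(1+O(\theta)),\qquad|\delta_i^\top Ax|\le Cd\theta .$$
By (7) and (8), the Taylor coefficients at zero of $\sigma\mapsto t_i(x+\sigma\delta_i)$, up to order $k$, differ by $O(\theta)$ from those of $s\sigma/\sqrt2$. Hence w.o.p.
$$\partial_{\delta_i}^ph_i(x)=c_p+O(\theta),\qquad c_p=(s/\sqrt2)^p\tanh^{(p)}(0)\ne0.\tag{14}$$

*Step 2: integration.* By (7), every hidden weight vector, including those of the $h_i$, has norm $s\gamma_l/\sqrt D\le C$. Suppose the derivatives of order $1\le j\le k$ of one layer, in unit directions, are bounded by $b^j$ with $b\ge1$. The chain rule bounds those of the next layer by $(C\sqrt Nb)^j$. Thus
$$|\partial_u^jh_i(x)|\le d^{CL}\|u\|^j\quad\text{for all }x,u\text{ and }j\le k.$$
Since $d^{CL}\le\exp(C(\log d)^{4/3})$, the exceptional sets in (13) and (14) contribute at most $\exp(-c\log^2d)$ to the expectations below. W.o.p. over the network and the candidates, we obtain for all $i\ne i'$
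$$\mathbb E_{x,u}(\partial_u^kh_i)^2\le CR^{-2k},\qquad|\mathbb E_x\partial_{\delta_{i'}}^ph_i|\le CR^{-p},\qquad|\mathbb E_x\partial_{\delta_i}^ph_i|\ge|c_p|/2.\tag{15}$$

*Step 3: each neuron is close to a polynomial.* Let $\Pi_j$ be the projection on Hermite degree $j$, and let $\Pi_{\ge k}=\sum_{j\ge k}\Pi_j$. For a symmetric $k$-tensor $H$, projection on degree $k$ shows that $\mathbb E_u\langle H,u^{\otimes k}\rangle^2\ge k!\,\|H\|_F^2$. Moreover,
$$\mathbb E\|\nabla^kh\|_F^2=\sum_{j\ge k}\frac{j!}{(j-k)!}\|\Pi_jh\|_{L^2}^2\ge\|\Pi_{\ge k}h\|_{L^2}^2 .$$
The first bound in (15) therefore gives $\|\Pi_{\ge k}h_i\|_{L^2}\le CR^{-k}$.

*Step 4: the output weights are controlled.* Let $F=w_0+\sum_iw_ih_i$ be arbitrary, and let $|w_j|$ be the largest of $|w_1|,\dots,|w_K|$. By (15) and $KR^{-p}\le1/d$,
$$|\mathbb E_x\partial_{\delta_j}^pF|\ge|w_j|\big(|c_p|/2-CKR^{-p}\big)\ge c|w_j| .$$
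On the other hand, Gaussian integration by parts gives
$$|\mathbb E_x\partial_{\delta_j}^pF|\le\sqrt{p!}\,\|\delta_j\|^p\|F\|_{L^2}\le Cd^{p/2}\|F\|_{L^2}.$$
Combining these bounds with Step 3, we obtain, simultaneously for all $F$ in the span,
$$\|\Pi_{\ge k}F\|_{L^2}\le CKd^{p/2}R^{-k}\|F\|_{L^2}\le\frac Cd\|F\|_{L^2}.$$
The minimizer of the risk in the span is an orthogonal projection of $y$, so its norm is bounded. It is therefore within $C/d$ of a polynomial of degree less than $k$. ∎

### A.6 Shared data and the output layer

We compare both designs with the *ideal law*. Under this law, given the earlier layers, the $N$ pairs of layer $l$ are independent and have density $q_l/Z_l$ with respect to $\mu^{\otimes2}$, where $Z_l=\int q_l\,d\mu^{\otimes2}$. This is the population distribution of [1], with the data distribution as base measure and the cut-off used in every layer.

Each feature map is analytic and not constant, so almost every pair has distinct features. Distances between hidden features are at most $2\sqrt N$, and the same holds w.o.p. for the inputs. Hence $Z_l\ge c/\sqrt N$.

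**Lemma 4.** *Let $K\ge N^3\Gamma$. In either design, the joint law of the training points and the draws is within $o(1)$ in total variation of a law with the following properties. The drawn pairs consist of $2NL$ distinct training points. Given their indices, these pairs have the ideal law, and the other training points are i.i.d. from $\mu$ and independent of them.*

*Proof.* An outcome consists of the training points, the lists of index pairs, and the positions drawn from the lists. Let $\mathbb P_0$ be the law under which the positions are independent and uniform. Let $q_{l,i}$ be the score of the $i$th pair drawn in layer $l$, and let $\hat Z_l$ be the average score in list $l$. On runs that do not fail, the true law $\mathbb P$ has density $\prod_{l,i}q_{l,i}/\hat Z_l$ with respect to $\mathbb P_0$.

Let $\mathcal E$ be the event that all drawn indices are distinct. Then $\mathbb P_0(\mathcal E)\ge1-CN^2L^2/K$. Define
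$$d\mathbb P_1=\mathbf 1_{\mathcal E}\prod_{l,i}\frac{q_{l,i}}{Z_l}\,d\mathbb P_0 .$$
For fixed lists and positions in $\mathcal E$, the product is exactly the density of the ideal law. Thus $\mathbb P_1$ has mass $1-o(1)$ and, after normalization, has the stated properties. Its marginal on lists and positions is that of $\mathbb P_0$ restricted to $\mathcal E$.

We bound $\hat Z_l$ under $\mathbb P_1$. Since $q_l/Z_l\le C\sqrt N\rho$, all labels are still at most $Q$ in absolute value w.o.p. The expected number of list entries that contain a drawn index is at most $CNL$, and each of them then has score at most $2Q/\epsilon$.

Now condition on the lists, the positions and the drawn pairs. Every other entry has a score with mean at most $Z_l$ and variance at most $C$. Two such scores are independent unless the entries share an index. The expected number of pairs of entries that share an index is at most $CK$. On the event that all labels are at most $Q$, the integral of $(\hat Z_l-Z_l)_+$ is therefore at most $C(QNL/K+K^{-1/2})$.

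Consequently, the integral of $N\sum_l(\hat Z_l/Z_l-1)_+$ over that event is at most
$$CLN^{3/2}\big(QNL/K+K^{-1/2}\big)=o(1).$$
By Markov's inequality, the ratio of the two densities satisfies $\prod_l(Z_l/\hat Z_l)^N\ge1-o(1)$ on a set of $\mathbb P_1$-measure $1-o(1)$. This gives the bound in total variation. ∎

In particular, the hidden layers of the shared design are within $o(1)$ in total variation of those of the split design with the same $N$ and $K$. Hence Theorems 1 and 3 and Proposition 2 hold for both designs. It remains to fit the output layer, for which we use a standard ridge regression argument.

**Lemma 5.** *Put $\varphi=(1,\Phi^{(L)})$ and $\mathcal J(w)=\mathcal R(\langle w,\varphi\rangle)+\alpha\|w\|^2$. In either design, $\mathcal J(\hat w)-\min\mathcal J\to0$ in probability.*

*Proof.* In the shared design, we work under the law from Lemma 4. Condition on the drawn pairs and their indices. The points used by the output layer are then i.i.d. from $\mu$, apart from $2NL$ exceptional points in the shared design. W.o.p. the labels of these points are at most $Q$.

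Let $w_\alpha$ minimize $\mathcal J$, so that $\mathcal J(w_\alpha)\le\mathbb Ey^2\le C$. Let $\Sigma=\mathbb E\varphi\varphi^\top$, and let $\hat\Sigma$ be its empirical version. The normal equations give
$$\hat w-w_\alpha=(\hat\Sigma+\alpha I)^{-1}g,\qquad g=\frac1K\sum_{j=1}^K\Big(\varphi(x_j)\big(y_j-\langle w_\alpha,\varphi(x_j)\rangle\big)-\alpha w_\alpha\Big).$$

Apply (T2) to $(\Sigma+\alpha I)^{-1/2}\varphi\varphi^\top(\Sigma+\alpha I)^{-1/2}$ at the i.i.d. points. These matrices have norm at most $(N+1)/\alpha$, and $N/(\alpha K)=\alpha\le\Gamma^{-1/2}$. The exceptional points only add positive semidefinite terms. Thus w.o.p. $\hat\Sigma+\alpha I\succeq(\Sigma+\alpha I)/2$, and
$$\mathcal J(\hat w)-\mathcal J(w_\alpha)=\big\|(\Sigma+\alpha I)^{1/2}(\hat w-w_\alpha)\big\|^2\le2\|g\|^2/\alpha .$$

The i.i.d. summands of $g$ are centered and have second moment at most $CN$. Their expected contribution to the right side is at most $CN/(\alpha K)=o(1)$. Each exceptional summand has norm at most $CQN/\sqrt\alpha$. Together they contribute at most
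$$\frac{CQ^2L^2N^4}{K^2\alpha^2}=\frac{CQ^2L^2N^3}K=o(1).\qquad∎$$

*Proof of Theorem 2.* Let $P$ be the minimizing polynomial of degree at most $k$. Its coefficients in the orthonormal Hermite basis of $\mathbb R^r$ are bounded by $(\mathbb Ey^2)^{1/2}$. Apply Proposition 2, with a sufficiently small tolerance, to the finitely many basis elements of degree at most $k$. With probability $1-o(1)$, this gives a vector $w$ with $\|w\|\le C\Gamma^{1/8}$ and
$$\mathcal R(\langle w,\varphi\rangle)\le\mathbb E\big(y-P(U^\top x)\big)^2+\xi/2 .$$
We have $\alpha\|w\|^2\le C\Gamma^{-1/4}\to0$. By Lemma 5, $\mathcal R(\Phi)\le\mathcal J(\hat w)\le\mathcal J(w)+o(1)$ with probability $1-o(1)$. This proves the first assertion.

If $\mathbb E[y\mid x]=g(U^\top x)$, subtracting the noise variance gives
$$\|\Phi-g(U^\top\cdot)\|_{L^2}^2\le\min_{\deg P\le k}\|g-P\|_{L^2}^2+\xi .$$
Polynomials are dense in Gaussian $L^2$, and $k$ and $\xi$ are arbitrary. This proves the second assertion. ∎
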